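# Bounding the Order of Complete Semidefinite Verifiers for Neural Networks: The Threshold Is $nL+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order at which the moment/sum-of-squares hierarchy becomes a complete verifier for Rectified Linear Unit (ReLU) Neural Networks (NNs) encoded with one activation bit per neuron. For a NN with $n$ inputs and $L$ hidden layers, order $nL+1$ is exact for all weights and almost all biases, *whatever the width*. This is sharp for every $n$ and $L$: at order $nL$, the certified margin can be an arbitrarily small fraction of the true one. For Two-Level Lattice (TLL) NNs, order $n+2$ suffices regardless of depth. The upper bounds come from showing that every feasible point of the relaxation splits along the regions of the NN's hyperplane arrangements, although the relaxation is never given those regions. Finally, we show by example that no width-independent bound survives if one gives up semidefiniteness, the activation bits, or the condition on the biases.

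## I. Introduction

Many verifiers for Neural Networks (NNs) replace the network by a convex relaxation. Such a verifier is sound, but it may fail to certify a true specification. Lasserre's hierarchy [2] offers a systematic remedy: a sequence of Semidefinite Programs (SDPs) that tighten as their *order* grows. The size of these programs is exponential in the order, so it matters at which order they become complete.

The existing work on semidefinite verifiers leaves this question open. General theory gives asymptotic convergence, and finite convergence for generic polynomial data [6], but no explicit order for NNs. Conditioning on every activation gives an order that grows linearly with the number of neurons, hence an SDP of exponential size. To our knowledge, exactness at an order independent of the width was known only for restricted networks with one hidden layer [7], [8].

In this paper, we settle the question for the encoding with activation bits. For NNs with $n$ inputs and $L$ hidden layers that satisfy a mild nondegeneracy condition, **the hierarchy is complete at order $nL+1$, and in general not at order $nL$** (Theorems 1 and 2). The width plays no role. For Two-Level Lattice (TLL) NNs, the depth plays no role either (Theorem 3). These results also cover NNs used as feedback controllers for linear systems.

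Our starting point is the idea of Ferlez and Shoukry [1]. They verify shallow and TLL NNs by reading a hyperplane arrangement off the parameters, enumerating its regions, and solving Linear Programs (LPs) on each. We show that the hierarchy performs this procedure implicitly, at a cost of $n$ orders per arrangement. This does not give a faster algorithm than enumeration. It shows that a general-purpose relaxation, written directly from the weights, already contains the enumeration.

We end with three examples, in dimensions two and three, which show that each hypothesis is needed (Theorem 4). One of them is a three-neuron NN on which the usual encoding *without* bits is inexact at every order.

**Related work:** The usual SDP relaxation of a ReLU NN is due to [3]. Higher orders are used in [4], [5], and [4] adds activation bits in order to bound Lipschitz constants. Tightness is proved in [7] for one hidden layer under geometric assumptions, and in [8] at order two for one hidden layer whose input-sharing graph is a matching. Barriers for single-neuron and multi-neuron linear relaxations appear in [9], [10], and hardness with respect to the input dimension appears in [11].

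We borrow several tools. Varchenko and Gelfand [12] showed that functions on the regions of an arrangement in $\mathbb R^n$ have degree at most $n$ in the half-space indicators; [13] uses the same degree reduction for VC classes. Low-degree interpolation is known to give exact relaxations when the vanishing ideal is supplied [14]. Here the relaxation must derive the relevant relations itself, layer by layer. Our splitting argument uses commuting multiplication operators, as in the theory of flat extensions [15], and resembles the decomposition theorem of [16]. Theorem 2 combines sawtooth networks [18] with a barely violated constraint, a device used for 0/1 programs in [17]. The example for linear hierarchies is a planar version of the classical clique example [19].

## II. Preliminaries

### A. Notation

We write $(t)_+=\max\{t,0\}$. We use Farkas' lemma in two forms, for affine functions $\phi_j$ and $g_k$.

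- **(F1)** If the system $\phi_j=0$, $g_k\ge0$ has no solution, then $\sum_j c_j\phi_j+\sum_k\nu_kg_k\equiv-1$ for some real $c_j$ and some $\nu_k\ge0$.
- **(F2)** An affine function that is nonnegative on a nonempty polyhedron $\{g_k\ge 0 \ \forall k\}$ is a nonnegative combination of $1$ and the $g_k$.

### B. Neural Networks

A **NN** has an input $x\in\mathbb R^n$, $n\ge1$, and $N$ neurons divided into hidden layers $1,\dots,L$. Neuron $j$ outputs $z_j=(a_j)_+$. Its preactivation $a_j$ is an affine function of $x$ and of the outputs of earlier layers, so skip connections are allowed. The constant term of $a_j$ is its **bias**. We write $z(x)$ for the vector of neuron outputs at $x$.

Inputs range over a nonempty polytope $P=\{x: g_k(x)\ge0\ \forall k\}$.

**Definition 1 (Nondegenerate NN).** Let $d_l$ be the largest number of neurons of layer $l$ whose preactivations vanish at one and the same input in $P$. The NN is **nondegenerate** if $d_l\le n$ for every $l$.

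### C. Hyperplane Arrangements and Regions

A **pattern** $\sigma$ of the first $l$ layers assigns $\sigma_j\in\{0,1\}$ to each of their neurons. Let $f$ be an affine function of $x$ and of the outputs of those layers. Substituting $z_j=\sigma_ja_j$ repeatedly turns $f$ into an affine function $f^\sigma$ of $x$ alone. By construction,

$$f-f^\sigma\in\operatorname{span}\{z_j-\sigma_ja_j : j \text{ in layers } 1,\dots,l\}.\tag{1}$$

**Definition 2 (Region).** The **region** of $\sigma$ is the closed, possibly empty, polytope
$$R_\sigma=\{x\in P:(2\sigma_j-1)\,a_j^\sigma(x)\ge0\text{ for all }j\text{ in layers }1,\dots,l\}.$$

On $R_\sigma$ we have $f(x,z(x))=f^\sigma(x)$. Thus layer $l+1$ divides $R_\sigma$ by the arrangement of hyperplanes $\{a_j^\sigma=0\}$.

**Proposition 1.** *Fix the weights. For all bias vectors outside a finite union of hyperplanes, the NN is nondegenerate on every $P$.*

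*Proof.* Take $n+1$ neurons of one layer and a pattern $\sigma$ of the earlier layers. The gradients of their functions $a_j^\sigma$ do not depend on the biases, and they satisfy a linear relation with coefficients $c\ne0$. A common zero forces $\sum_jc_ja_j^\sigma(0)=0$. This is a nontrivial linear equation in the biases, since the bias of neuron $j$ has coefficient $c_j$. There are finitely many choices of neurons and patterns. ∎

### D. The Moment Hierarchy

Give each neuron an **activation bit** $u_j$, and consider the system

$$u_j^2-u_j=0,\qquad z_j-u_ja_j=0,\tag{2}$$
$$z_j\ge0,\qquad z_j-a_j\ge0,\qquad g_k(x)\ge0.\tag{3}$$

Its solution set $\mathcal K$ projects onto the graph $\{(x,z(x)):x\in P\}$.

**Definition 3 (Pseudo-expectation).** A **pseudo-expectation of order $r\ge1$** is a linear functional $\tilde E$ on the polynomials in $(x,z,u)$ of degree at most $2r$ such that $\tilde E[1]=1$ and:

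- $\tilde E[hp]=0$ for each equation $h=0$ and each $p$ with $\deg (hp)\le2r$;
- $\tilde E[q^2]\ge0$ whenever $\deg q\le r$;
- $\tilde E[gq^2]\ge0$ for each inequality $g\ge0$ whenever $\deg q\le r-1$.

These conditions define an SDP whose matrices have at most $(n+2N+1)^r$ rows.

### E. Two-Level Lattice NNs

Each output of a **TLL NN** is a maximum of minima of affine functions from a list $\ell_1,\dots,\ell_M$. We encode it with the switching arrangement of [1], as follows.

Layer 1 has an auxiliary neuron with preactivation $\ell_i-\ell_j$ and bit $u_{ij}$ for each $i<j$. The later layers evaluate the minima and maxima by $\min\{v,w\}=v-(v-w)_+$ and $\max\{v,w\}=w+(v-w)_+$. With $b_{ij}=u_{ij}$ and $b_{ji}=1-u_{ij}$, we add to (2) the transitivity equations

$$b_{ij}b_{jk}b_{ki}=0\qquad(i,j,k\text{ distinct}).\tag{4}$$

Every input has bits satisfying (4): break ties by index.

We call the TLL NN **generic** if no $n+1$ differences $\ell_i-\ell_j$ whose index pairs form a forest have a common zero in $P$. The bias differences along a forest are linearly independent forms. So, as in Proposition 1, genericity holds for all slopes and almost all biases.

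## III. Main Results

### A. The Completeness Problem

A polytopic specification is a finite list of conditions $f(x,z(x))\ge0$ on $P$, where each **objective** $f$ is affine. Define

$$f^*=\min_{x\in P}f(x,z(x)),\qquad f_r=\inf\{\tilde E[f]:\tilde E\text{ has order }r\}.$$

Evaluation at a point of $\mathcal K$ is a pseudo-expectation, so $f_r\le f_{r+1}\le f^*$.

**Problem 1.** For a given class of NNs, find the least $r$ such that $f_r=f^*$ for all its instances.

### B. Main Theorems

**Theorem 1.** *For every NN, polytope and objective, $f_r=f^*$ whenever*
$$r\ge1+\sum_{l=1}^L\max\{n,d_l\}.$$
*In particular, order $nL+1$ is exact for every nondegenerate NN.*

**Theorem 2.** *Let $n,L\ge1$ and $k\ge2$ be integers, and let $0<\delta<1$. There is a nondegenerate instance with $n$ inputs and $L$ layers of width $2kn$ such that $f^*=1$ and*
$$f_r<\delta\quad\text{for all}\quad r<1+nL(1-1/k).$$
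*For $k=nL+1$, this range includes $r=nL$.*

Hence the answer to Problem 1 for nondegenerate NNs is exactly $nL+1$. Taking $k=2$ shows that width $4n$ already forces half of this order.

**Theorem 3.** *For a generic TLL NN of any size, encoded as in Section II-E, $f_{n+2}=f^*$.*

For the last theorem we need two other hierarchies.

- The **bit-free hierarchy** uses the encoding of [3]. It has no bits, and it replaces (2) by $z_j(z_j-a_j)=0$.
- Level $k$ of the **Sherali–Adams hierarchy** [21] uses functionals on polynomials of degree at most $k+2$. It keeps the normalization and the equations. It replaces the two positivity conditions by $\tilde E[m]\ge0$ and $\tilde E[mg]\ge0$, where $m$ is any product of at most $k$ factors $u_j$ or $1-u_j$.

**Theorem 4.** *The following hold already for $L=1$.*

*(a) For each $N\ge3$, there is a nondegenerate instance with $n=2$ and $N$ neurons on which Sherali–Adams level $N-3$ is inexact.*

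*(b) For each $r$, there is a nondegenerate instance with $n=2$ and three neurons on which the bit-free hierarchy is inexact at order $r$. On one fixed degenerate instance of this size, it is inexact at every order.*

*(c) For each $N$, there is an instance with $n=3$, $N$ neurons and zero biases such that $f_r<f^*$ for all $r<1+\sqrt N/2$.*

By comparison, Theorem 1 makes order $3$ exact on the nondegenerate instances in (a) and (b).

**Remark 1 (Degenerate NNs).** Moving every bias by at most $\eta$ moves $z_j$ by at most $\eta C_j$. Here $C_j=1+\sum_i|w_{ji}|C_i$, and $w_{ji}$ is the weight from neuron $i$ to neuron $j$. By Proposition 1, a specification that holds with positive margin for *any* NN can therefore be certified at order $nL+1$: perturb the biases slightly and subtract this error.

**Remark 2 (Feedback control).** Consider $x_{t+1}=Ax_t+B\,\mathrm{NN}(x_t)$, with biases as in Proposition 1. Unrolling $T$ steps gives a nondegenerate NN with $n$ inputs and $LT$ layers, in which every state is affine in $(x_0,z)$. So order $nLT+1$ is complete for polytopic safety over $T$ steps, and order $nL+1$ is complete for forward invariance of a polytope.

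### C. Proof Sketch of Main Theorems

The upper bounds have three steps.

*Step 1:* If $n+1$ hyperplanes in $\mathbb R^n$ have no common point, then some choice of their sides is infeasible. The relaxation derives that the corresponding product of bits vanishes.

*Step 2:* These relations make the polynomials of degree $n$ in the bits closed under multiplication by a bit. The bits then act as commuting projections, and their joint eigenvectors serve as indicators of the regions.

*Step 3:* After multiplication by such an indicator, the next layer is again a hyperplane arrangement, so the argument repeats. At the end, $\tilde E$ supplies a weight and a feasible point for the LP of each region.

The lower bounds for the semidefinite hierarchies use a converse. An exact relaxation must contain a low-degree polynomial that isolates any point violating a single constraint. We construct NNs in which no such polynomial exists.

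## IV. Completeness at Order $nL+1$

Fix a pseudo-expectation $\tilde E$ of order $r$. By (2), replacing $u_j^2$ by $u_j$ in a polynomial of degree at most $2r$ does not change its value under $\tilde E$.

Define the **literals** $\lambda_{j,1}=u_j$, $\lambda_{j,0}=1-u_j$ and the **slacks** $s_{j,1}=z_j$, $s_{j,0}=z_j-a_j$. For both values of $\tau$,

$$s_{j,\tau}=(2\tau-1)\lambda_{j,\tau}a_j+(z_j-u_ja_j).\tag{5}$$

Let $G_\sigma$ consist of the $g_k$ and the slacks $s_{j,\sigma_j}$. Then $R_\sigma=\{x:g^\sigma(x)\ge0\ \forall g\in G_\sigma\}$.

Call $p$ **null** if $\deg p\le r$ and $\tilde E[p^2]=0$. We use two properties.

- **(N1)** If $p$ is null and $\deg q\le r$, then $\tilde E[pq]=0$, by Cauchy–Schwarz. In particular, the null polynomials form a vector space.
- **(N2)** If $p$ is null and $\deg p\le r-1$, then $p$ times any literal is null. Indeed, $\tilde E[(u_jp)^2]+\tilde E[((1-u_j)p)^2]=\tilde E[p^2]=0$.

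**Definition 4.** Let $\sigma$ be a pattern of the first $l$ layers. A polynomial $e$ of degree at most $r-1$ is **supported on $\sigma$** if $(u_j-\sigma_j)e$ is null for every $j$ in those layers.

By (N2), this property survives multiplication by literals as long as the degree stays at most $r-1$.

**Proposition 2.** *Let $e$ be supported on a pattern $\sigma$ of the first $l$ layers. Let $f$ be affine in $x$ and the outputs of those layers. Then*
$$\tilde E[e\,p\,(f-f^\sigma)]=0\quad\text{whenever }\deg p\le r-1.\tag{6}$$

*Proof.* For $j$ in those layers,
$$\tilde E[ep(z_j-\sigma_ja_j)]=\tilde E[ep(z_j-u_ja_j)]+\tilde E[(u_j-\sigma_j)e\cdot pa_j].$$
The first term vanishes because $\deg(ep)\le2r-2$. The second vanishes by (N1). Now apply (1). ∎

The next proposition carries out Step 1.

**Proposition 3.** *Let $e$ be supported on a pattern $\sigma$ of the first $l-1$ layers. Let $S$ be a set of neurons of layer $l$ with $|S|>n$ and $\deg e+|S|\le r$. Suppose the functions $a_j^\sigma$, $j\in S$, have no common zero in $R_\sigma$. Then $e\prod_{j\in S}\lambda_{j,\tau_j}$ is null for some $\tau\in\{0,1\}^S$.*

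*Proof.* We first find $S'\subseteq S$ and an identity

$$\sum_{j\in S'}c_ja_j^\sigma+\sum_{g\in G_\sigma}\nu_gg^\sigma\equiv-1,\qquad\nu\ge0,\tag{7}$$

in which either $\nu=0$ or $|S'|\le n$. If the $a_j^\sigma$ have no common zero in $\mathbb R^n$, then (F1) gives (7) with $S'=S$ and $\nu=0$. Otherwise they all vanish at one point, so their span has dimension at most $n$. Let $S'$ index a basis of this span. The basis has the same common zeros, and these miss $R_\sigma$, so (F1) again gives (7).

For $j\in S'$, put $\tau_j=1$ if $c_j\ge0$ and $\tau_j=0$ otherwise. Write $\lambda_j=\lambda_{j,\tau_j}$ and $m=\prod_{j\in S'}\lambda_j$. Let $m_j$ be this product with $\lambda_j$ omitted.

Both $em_j$ and $e\lambda_j$ have degree at most $r-1$, the latter because $|S|\ge2$. Also $em_j$ is supported on $\sigma$. Therefore

$$0\le\tilde E[(em_j)^2s_{j,\tau_j}]=(2\tau_j-1)\tilde E[(em_j)(e\lambda_j)a_j]=(2\tau_j-1)\tilde E[e^2m\,a_j^\sigma].$$

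The first equality uses (5) and (2), and the second uses (6). Thus $c_j\tilde E[e^2m\,a_j^\sigma]\ge0$.

If $\nu\ne0$, then $|S'|<|S|$, so $em$ has degree at most $r-1$ and is supported on $\sigma$. In that case (6) gives $\tilde E[e^2m\,g^\sigma]=\tilde E[(em)^2g]\ge0$ for each $g\in G_\sigma$.

Multiplying (7) by $e^2m$ and applying $\tilde E$ now gives $\tilde E[e^2m]\le0$. Since $\tilde E[e^2m]=\tilde E[(em)^2]$, the polynomial $em$ is null. By (N2), it stays null when multiplied by one literal for each neuron of $S\setminus S'$. ∎

The next proposition carries out Step 2.

**Proposition 4.** *Let $e$ be supported on a pattern $\sigma$ of the first $l-1$ layers, and let $\deg e+D\le r-1$. Suppose the conclusion of Proposition 3 holds for every set of $D+1$ neurons of layer $l$. Then there are polynomials $e_\tau$, indexed by the assignments $\tau$ of bits to layer $l$, such that:*

- *$\deg e_\tau\le\deg e+D$;*
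- *$e_\tau$ is supported on $(\sigma,\tau)$; and*
- *$e-\sum_\tau e_\tau$ is null.*

*Proof.* Let $H$ be the space of polynomials of degree at most $r$ modulo the null ones. It has the inner product $\langle[p],[q]\rangle=\tilde E[pq]$. Write $u^T=\prod_{j\in T}u_j$. Let $W$ be the span of the $eu^T$, where $T$ is a set of at most $D$ neurons of layer $l$, and let $V$ be the image of $W$ in $H$.

If $|S|=D+1$, then expanding the null polynomial $e\prod_{j\in S}\lambda_{j,\tau_j}$ shows that $[eu^S]\in V$. If $j\in T$, then $[u_jeu^T]=[eu^T]$ by (2). So for every neuron $j$ of layer $l$, the formula
$$U_j[p]=[u_jp],\qquad p\in W,$$
maps $V$ into $V$. It is well defined by (N2).

For $p,q\in W$ we have
$$\langle U_j[p],[q]\rangle=\tilde E[u_jpq],\qquad\langle U_i[p],U_j[q]\rangle=\tilde E[u_iu_jpq].$$
The first identity shows that $U_j$ is self-adjoint. The second then shows that $U_iU_j=U_jU_i$ and $U_j^2=U_j$.

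Hence $V$ is the direct sum of the joint eigenspaces of the $U_j$, whose eigenvalues are $0$ and $1$. Decompose $[e]=\sum_\tau[e_\tau]$ with $e_\tau\in W$ and $U_j[e_\tau]=\tau_j[e_\tau]$. Then $(u_j-\tau_j)e_\tau$ is null for $j$ in layer $l$. Finally, every element of $W$ is supported on $\sigma$. ∎

**Proposition 5.** *Let $\sigma$ range over distinct patterns of the first $l$ layers. Suppose each $e_\sigma$ is supported on $\sigma$ and is not null, and that $1-\sum_\sigma e_\sigma$ is null. Put*
$$\pi_\sigma=\tilde E[e_\sigma^2]>0,\qquad x_\sigma=\tilde E[e_\sigma^2x]/\pi_\sigma .$$
*Then $\sum_\sigma\pi_\sigma=1$ and $x_\sigma\in R_\sigma$. Moreover, for every affine $f(x,z)$,*
$$\tilde E[f]=\sum_\sigma\tilde E[e_\sigma^2f].\tag{8}$$

*Proof.* If $\sigma_j\ne\sigma'_j$, then (N1) gives
$$(\sigma_j'-\sigma_j)\tilde E[e_\sigma e_{\sigma'}f]=\tilde E[(u_j-\sigma_j)e_\sigma\cdot e_{\sigma'}f]-\tilde E[(u_j-\sigma'_j)e_{\sigma'}\cdot e_\sigma f]=0.$$
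Applying (N1) twice to $1-\sum e_\sigma$ gives $\tilde E[f]=\sum_{\sigma,\sigma'}\tilde E[e_\sigma e_{\sigma'}f]$. This proves (8), and $f=1$ gives $\sum\pi_\sigma=1$. For $g\in G_\sigma$, (6) gives
$$\pi_\sigma g^\sigma(x_\sigma)=\tilde E[e_\sigma^2g^\sigma]=\tilde E[e_\sigma^2g]\ge0.$$
So $x_\sigma\in R_\sigma$. ∎

We can now assemble these propositions.

*Proof (Theorem 1).* Put $D_l=\max\{n,d_l\}$. Start with $e=1$, which is supported on the empty pattern, and treat the layers in order.

At layer $l$, each current polynomial has degree at most $D_1+\dots+D_{l-1}$ and is supported on a pattern $\sigma$. On $R_\sigma$ the $a_j^\sigma$ are the true preactivations, so no $D_l+1$ of them vanish together there. Since $D_1+\dots+D_l\le r-1$, Propositions 3 and 4 apply with $D=D_l$. They split the polynomial along layer $l$.

After layer $L$, discard the null polynomials. By (8) and (6),
$$\tilde E[f]=\sum_\sigma\pi_\sigma f^\sigma(x_\sigma)=\sum_\sigma\pi_\sigma f(x_\sigma,z(x_\sigma))\ge f^*.\tag{9}$$
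Thus $f_r\ge f^*$. ∎

## V. Completeness for TLL NNs

Let $\tilde E$ have order $r=n+2$ for a generic TLL NN. Only the first layer has to be split.

**Proposition 6.** *Every set $S$ of $n+1$ first-layer neurons has a null product $\prod_{j\in S}\lambda_{j,\tau_j}$.*

*Proof.* If the index pairs in $S$ form a forest, apply Proposition 3 with $e=1$. Otherwise they contain a cycle, which we label $1,2,\dots,c$ with $3\le c\le n+1$.

Put $m_2=b_{12}b_{23}\cdots b_{c1}$, and $m_{t+1}=m_tb_{1,t+1}$ for $2\le t\le c-2$. The difference $m_t-m_{t+1}=m_tb_{t+1,1}$ is a multiple of $b_{1t}b_{t,t+1}b_{t+1,1}$. The last product $m_{c-1}$ is a multiple of $b_{1,c-1}b_{c-1,c}b_{c1}$. All these degrees are at most $2c-3\le2r$, so (4) gives $\tilde E[m_2^2]=\tilde E[m_2]=0$. Extend $m_2$ to all of $S$ by (N2). ∎

*Proof (Theorem 3).* Propositions 6, 4 and 5 give polynomials $e_\sigma$ of degree at most $n$ and points $x_\sigma\in R_\sigma$, indexed by first-layer patterns. Fix $\sigma$ and write $e=e_\sigma$. Below, $R_\sigma$ and $G_\sigma$ refer to the first layer only.

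The pattern $\sigma$ orients every pair of indices, and every tournament has a Hamiltonian path. So one chain $\ell_{i_1}\ge\dots\ge\ell_{i_M}$ holds throughout $R_\sigma$. Each later preactivation therefore equals a fixed difference $\ell_i-\ell_{i'}$ on $R_\sigma$, and it does not change sign there. Extend $\sigma$ to the later neurons by these signs. Then $(2\sigma_j-1)a_j^\sigma\ge0$ on $R_\sigma$ for all $j$.

We claim that for every neuron $j$,
$$\tilde E[ep(z_j-\sigma_ja_j)]=0\quad\text{whenever }\deg p\le n+1.$$
For the first layer this is Proposition 2. Take a later neuron $j$, and assume the claim for all earlier layers. Put $\lambda=\lambda_{j,1-\sigma_j}$ and $s=s_{j,1-\sigma_j}=z_j-\sigma_ja_j$. By (5), and by the induction hypothesis with $p=e\lambda$,
$$\tilde E[e^2s]=-\tilde E[e^2\lambda\,(2\sigma_j-1)a_j^\sigma].$$

By (F2), $(2\sigma_j-1)a_j^\sigma$ is a nonnegative combination of $1$ and the $g^\sigma$ with $g\in G_\sigma$. Since $\deg(e\lambda)\le r-1$,
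$$\tilde E[e^2\lambda]=\tilde E[(e\lambda)^2]\ge0,\qquad\tilde E[e^2\lambda g^\sigma]=\tilde E[(e\lambda)^2g]\ge0.$$
Hence $\tilde E[e^2s]\le0$. But $(p,q)\mapsto\tilde E[spq]$ is positive semidefinite in degree at most $n+1$. So $\tilde E[e^2s]=0$, and Cauchy–Schwarz proves the claim.

By (1), equation (6) now holds for every objective, and (9) follows as before. ∎

## VI. Incompleteness at Order $nL$

The first proposition applies both to our hierarchy and to the bit-free one. In each case $\mathcal K$ denotes the solution set of the encoding.

**Proposition 7.** *Let $F$ be affine, with $\tilde E[F]\ge0$ for every pseudo-expectation of order $r$. Let $p_*$ be a point that satisfies all the equations, and all the inequalities except one, $g\ge0$. Suppose $g(p_*)<0$ and $F(p_*)<0$. Then there is a polynomial $q$ of degree at most $r-1$ with*
$$gq^2\le F\ \text{ on }\mathcal K,\qquad q(p_*)\ge\sqrt{F(p_*)/g(p_*)}.$$

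*Proof.* Point evaluations show that $F\ge0$ on $\mathcal K$. Let $\mathcal K_+=\{p\in\mathcal K:g(p)>0\}$. Define $w=\sqrt{F/g}$ on $\mathcal K_+\cup\{p_*\}$, and put $w_*=w(p_*)$. We need $|q|\le w$ on $\mathcal K_+$ and $q(p_*)\ge w_*$. Throughout, $q$ has degree at most $r-1$.

First let $T\subset\mathcal K_+$ be finite. Suppose the LP $\max\{q(p_*):|q|\le w\text{ on }T\}$ has value less than $w_*$. By LP duality there are numbers $c_p$ with
$$q(p_*)=\sum_{p\in T}c_pq(p)\ \text{ for all }q,\qquad\sum_{p\in T}|c_p|w(p)<w_*.$$
Choose $w'_p>w(p)$ such that $\sum|c_p|w'_p<w_*$ still holds. Define a nonnegative measure by
$$\mu(p_*)=\frac1{|g(p_*)|\,w_*},\qquad\mu(p)=\frac{|c_p|}{g(p)\,w'_p}\quad(p\in T).$$

Cauchy–Schwarz gives $q(p_*)^2\le w_*\sum|c_p|q(p)^2/w'_p$, which says that $\int gq^2\,d\mu\ge0$. Every other constraint holds pointwise on the support of $\mu$. So $\mu$, once normalized, is a pseudo-expectation of order $r$. However,
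$$\int F\,d\mu=-w_*+\sum|c_p|\,w(p)^2/w'_p<0,$$
a contradiction. So the LP has value at least $w_*$ for every finite $T$.

It remains to pass to all of $\mathcal K_+$. If some $q$ vanishes on $\mathcal K_+$ but not at $p_*$, a multiple of it suffices. Otherwise $q(p_*)$ is determined by the restriction of $q$ to $\mathcal K_+$. These restrictions form a finite-dimensional space, so they are determined by their values on a finite set $T_0$. For each finite $T\supseteq T_0$, the restrictions with $|q|\le w$ on $T$ and $q(p_*)\ge w_*$ form a nonempty compact set. These sets have the finite intersection property, so they have a common element. ∎

We now construct the NN of Theorem 2. Put $\beta=2k$ and
$$\varphi(y)=\beta\,(y)_++2\beta\sum_{t=1}^{\beta-1}(-1)^t(y-t/\beta)_+ .$$
On $[0,1]$ this is the sawtooth that equals $0$ at even multiples of $1/\beta$ and $1$ at odd multiples.

Let $y_{i,1}=x_i$ and $y_{i,l+1}=\varphi(y_{i,l})$. Layer $l$ consists of the neurons $(i,l,t)$ with preactivations $y_{i,l}-t/\beta$, for $1\le i\le n$ and $0\le t<\beta$. For fixed $i$ and $l$, at most one of these vanishes at any input. So the NN is nondegenerate.

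For each array of digits $\alpha\in\{0,\dots,k-1\}^{n\times L}$, take the input $x_i=\sum_l2\alpha_{il}\beta^{-l}$. Then
$$y_{i,l}=\sum_{l'\ge l}2\alpha_{il'}\beta^{-(l'-l+1)},\qquad y_{i,L+1}=0.$$
Indeed, these sums lie in $[0,1)$ and satisfy $\beta y_{i,l}=2\alpha_{il}+y_{i,l+1}$, so each lies on a rising branch of $\varphi$. Neuron $(i,l,t)$ may be given the bit $1$ exactly when $t\le2\alpha_{il}$. Let $p_\alpha=(x,z,u)$ be the resulting point.

**Proposition 8.** *Let $\psi(\alpha)=\prod_{i,l}(-1)^{\alpha_{il}}\binom{k-1}{\alpha_{il}}$. If $\deg q<nL(1-1/k)$, then $\sum_\alpha\psi(\alpha)q(p_\alpha)=0$.*

*Proof.* Each coordinate of $p_\alpha$ is a function of at most one digit, multiplied by an affine function of $\alpha$. A monomial of degree $d$ is therefore a sum of terms of the following form: a function of at most $d$ marked digits, multiplied by a monomial in $\alpha$ of degree at most $d$.

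The hypothesis says that $d<(k-1)(nL-d)$. So in each term, some unmarked digit has exponent at most $k-2$. Summing over that digit against $\psi$ takes a finite difference of order $k-1$, which annihilates the term. ∎

*Proof (Theorem 2).* Put $\xi=\beta^Lx/2$, $\gamma=\sum_i\xi_i$ and $\rho=\delta\,4^{-knL}$. Define
$$P=\{x\in[0,1]^n:\gamma-\rho\ge0\},\qquad f=\gamma+\frac1\rho\sum_iy_{i,L+1}.$$

On the cube, $y_{i,L+1}=2\operatorname{dist}(\xi_i,\mathbb Z)$. Let $x\in P$. If all $\xi_i\le1/2$, then $f\ge2\gamma/\rho\ge2$. If some $\xi_i>1/2$, then $f\ge\xi_i+\operatorname{dist}(\xi_i,\mathbb Z)\ge1$. At $\xi=(1,0,\dots,0)$ we have $f=1$. So $f^*=1$.

Suppose $f_r\ge\delta$ with $r-1<nL(1-1/k)$. Apply Proposition 7 with $F=f-\delta$, $g=\gamma-\rho$ and $p_*=p_0$. It gives a polynomial $q$ with
$$q(p_0)\ge\sqrt{\delta/\rho}=2^{knL}.$$
For $\alpha\ne0$, the point $p_\alpha$ lies in $\mathcal K$ and has $f=\gamma\ge1$. Hence $q(p_\alpha)^2\le(\gamma-\delta)/(\gamma-\rho)\le1$. Since $\psi(0)=1$, Proposition 8 gives
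$$|q(p_0)|\le\sum_{\alpha\ne0}|\psi(\alpha)|<2^{(k-1)nL},$$
a contradiction. ∎

**Remark 3.** The measure behind this proof is supported on genuine evaluations of the NN over $[0,1]^n$. So Theorem 2 still holds after adding any polynomial constraints that are valid for the encoding over that cube. Examples are big-$M$ inequalities and multi-neuron cuts computed for the cube.

## VII. Examples

The three examples below prove the three parts of Theorem 4.

### A. Without Semidefiniteness

Let $v_j=(j,j^2)$ for $1\le j\le N$. Let $P$ be their convex hull, described by its edges. Put
$$a_i=1-2(i^2-2ix_1+x_2),\qquad f=1-\sum_{i=1}^Nz_i .$$
For fixed $x$, the value $a_i$ is a nonzero quadratic in $i$, so $d_1\le2$. Also $a_i(v_j)=1-2(i-j)^2$. So $f(x,z(x))$ is concave and vanishes at every vertex of $P$, which gives $f^*=0$.

Let $p_j\in\mathcal K$ lie over $v_j$; only its $j$-th bit is $1$. Let $p_0\in\mathcal K$ lie over $(v_1+v_N)/2$. There $a_i=1-(i-1)^2-(i-N)^2<0$ for all $i$, so all bits are $0$ and $f(p_0)=1$. For small $\theta>0$, define
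$$\tilde E[q]=\frac{\sum_{j=1}^Nq(p_j)-\theta\,q(p_0)}{N-\theta}.$$
This functional respects the equations, and $\tilde E[f]<0$.

Let $m$ be a product of at most $N-3$ literals, and let $g$ be $1$ or one of the functions in (3). The condition $\tilde E[mg]\ge0$ is immediate unless $(mg)(p_0)>0$. In that case $m$ has only factors $1-u_i$, so it equals $1$ at three or more of $p_1,\dots,p_N$. Moreover $g$ is $1$, an edge function, or some $z_i-a_i$, and each of these vanishes at no more than two of those points. So $\sum_{j\ge1}(mg)(p_j)>0$.

There are finitely many pairs $(m,g)$, so one small $\theta$ serves them all. This proves (a). ∎

### B. Without Activation Bits

Let $P=[-1,1]^2$ and $0\le\varepsilon\le t\le1/4$, with $t>0$. Put
$$a_1=x_1,\quad a_2=x_2,\quad a_3=x_1+x_2-\varepsilon,\qquad f=z_1+z_2-z_3 .$$
Subadditivity of $(\cdot)_+$ gives $f^*=0$. The NN is nondegenerate when $\varepsilon>0$.

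Suppose the bit-free hierarchy is exact at order $r$. Apply Proposition 7 with $F=f$, $g=z_1-a_1$, and the point $p_*$ given by $x=(\varepsilon+t,0)$, $z=(0,0,t)$. We obtain $q$ with $q(p_*)^2\ge t/(\varepsilon+t)\ge1/2$.

For $x\in[-1,0)^2$ we have $z=0$, $f=0$ and $g>0$. So the polynomial $q(x,0)$ vanishes identically.

Next, put $\hat q(x)=q\big(x,(0,x_2,x_1+x_2-\varepsilon)\big)$. On the box $[-\frac12,-\frac14]\times[\frac34,1]$, this substitution gives the true outputs, and $f=\varepsilon-x_1\le2g$. So $|\hat q|\le\sqrt2$ there. By equivalence of norms, $\hat q$ is Lipschitz on $P$ with a constant $C_r$ depending only on $r$.

Finally, $\hat q(\varepsilon,0)=q((\varepsilon,0),0)=0$ and $\hat q(\varepsilon+t,0)=q(p_*)$. Thus $1/\sqrt2\le C_rt$, which fails for small $t$. Taking $\varepsilon=t$ and $\varepsilon=0$ proves the two statements of (b). ∎

### C. Without Nondegeneracy

We use two facts from [20], where they are credited to Minsky and Papert and to Ehlich, Zeller, Rivlin and Cheney.

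- The average of a polynomial of degree $d$ over the points of $\{0,1\}^N$ of Hamming weight $j$ equals $\chi(j)$, for a univariate polynomial $\chi$ of degree at most $d$.
- If $|\chi|\le1$ on $\{0,\dots,N\}$ and $|\chi'|\ge c$ somewhere in $[0,N]$, then $\deg\chi\ge\sqrt{cN/(c+2)}$.

Homogenize the first example:
$$a_i=x_3-2(i^2x_3-2ix_1+x_2),\qquad v_j=(j,j^2,1),$$
$$g=1+x_3,\qquad f=g-\sum_iz_i .$$
All $a_i$ are nonpositive on the box $\mathcal B=[-1,0]\times[0,1]^2$. All are at most $-2$ at $x_*=(0,2N^2,-2)$. For large $T$, put
$$Q=\operatorname{conv}\big(\{x_*,Tv_1,\dots,Tv_N\}\cup T\mathcal B\big).$$
Describe $P$ by the facets of $Q$ together with $g\ge0$.

We first check that $f^*\ge0$. The set $\mathcal C=\{x:\sum_i(a_i(x))_+\le x_3\}$ is a convex cone containing $\mathcal B$ and all $v_j$. So each $x\in Q$ equals $\theta x_*+c$ for some $\theta\ge0$ and $c\in\mathcal C$. Then
$$\sum_i(a_i(x))_+\le\sum_i(a_i(c)-2\theta)_+\le(c_3-2\theta)_+=(x_3)_+ .$$
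Hence $f\ge1+x_3-(x_3)_+\ge0$ on $P$.

Let $r$ be the largest integer less than $1+\sqrt N/2$, and suppose $f_r\ge0$. Apply Proposition 7 at $p_*=(x_*,0,0)$, where $f=g=-1$. We obtain $q(x,z,u)$ with $q(p_*)\ge1$ and $gq^2\le f$ on $\mathcal K$. Three estimates follow, with constants depending only on $N$.

1. For every $u\in\{0,1\}^N$, the point $(0,0,u)$ lies in $\mathcal K$ and has $f=g=1$. So $|q(0,0,u)|\le1$.
2. On $T\mathcal B$ we have $f=g>0$, so $|q(x,0,0)|\le1$. Rescaling by $T$ and using equivalence of norms gives $q(0,0,0)=q(p_*)+O(1/T)$.
3. Let $\mathbf 1_j$ be the $j$-th unit vector. For $0\le t\le T$, the point $(tv_j,t\mathbf 1_j,\mathbf 1_j)$ lies in $\mathcal K$ and has $f=1$, $g=1+t$. Along this ray, $q$ is a polynomial in $t$ bounded by $\sqrt{2/T}$ on $[T/2,T]$. Rescaling gives $q(0,0,\mathbf 1_j)=O(T^{-1/2})$.

Let $\chi$ be the polynomial obtained by averaging $q(0,0,\cdot)$. For large $T$, it satisfies $|\chi|\le1$ on $\{0,\dots,N\}$ and $\chi(0)-\chi(1)\ge2/3$. Hence $r-1\ge\deg\chi\ge\sqrt N/2$, a contradiction. So $f_r<0\le f^*$, and the same holds at all lower orders. This proves (c). ∎
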